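# Classical estimation of quantum Fisher kernels and out-of-time-order correlators at any depth and in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Fisher kernel compares data through operators of the form $U^\dagger BU$. It can avoid the vanishing similarity issue, and its echo structure has been suggested as a source of quantum advantage. In this work, we prove that with random parameters the kernel can be estimated classically to inverse-polynomial error in quasi-polynomial time, with or without the regularized Fisher information matrix. The result holds at any polynomial depth and in any geometry whose layers regularly connect the qubits. The entangling gates may be fixed or random, provided each wire carries a Haar-random rotation. The same algorithm estimates the first-order out-of-time-order correlator of an individual random circuit, for which rigorous algorithms were known only in one dimension. Both results follow from a structural theorem: up to a small error, such an echo is a sum of terms that each depend on polylogarithmically many of the random rotations.

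## Introduction

Quantum kernel methods use a quantum computer to evaluate the similarity of data points and leave the rest of the learning to a classical algorithm [1]. To offer an advantage, a quantum kernel (QK) must be resolvable with polynomially many measurements, and it must be hard to estimate classically. The fidelity-based QK often fails the first requirement, because its off-diagonal entries become exponentially small [2–4].

Suzuki, Kawaguchi and Yamamoto [4] called this the vanishing similarity issue and introduced the quantum Fisher kernel (QFK) to overcome it. For a circuit $U(x,\theta)$ with $p$ Pauli rotation angles and initial state $\rho_0$, their normalized kernel based on the anti-symmetric logarithmic derivative is

$$k_{QF}(x,x')=\frac1p\sum_{i=1}^p \mathrm{Re}\,\mathrm{Tr}\big[\rho_0\tilde B_{x,i}\tilde B_{x',i}\big],\qquad \tilde B_{x,i}=2\mathrm i\,U^\dagger(x,\theta)\,\partial_{\theta_i}U(x,\theta).\tag{1}$$

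They showed that terms from the shallow layers of an alternating layered ansatz (ALA) keep a large variance. They also pointed to the resemblance of Eq. (1) to out-of-time-order correlators (OTOCs) and Loschmidt echoes as a possible route to quantum advantage. Terms of constant depth have small light cones, so this hope rests on the deep terms.

Many models without concentration have since turned out to be classically simulable [5]. In particular, Pauli propagation estimates ordinary expectation values of locally random circuits in quasi-polynomial time [6]. That guarantee requires independent layers, whereas an echo uses every gate four times. Echoes have therefore become leading candidates for quantum advantage with random circuits [7, 8].

The ensemble mean of the first-order OTOC is given by a classical Markov chain [9, 10]. Mele *et al.* [11] proved that individual circuits can deviate from it by an inverse polynomial. They gave a subexponential algorithm in one dimension and asked how much of the OTOC is captured by low-order dependence on the gates. Lewis *et al.* [12] then obtained a polynomial-time algorithm for one-dimensional Haar brickwork circuits at infinite temperature, and announced an extension to the zero state. Other algorithms discard long interference events [7, 13, 14]. Their accuracy is supported by numerics or by a suppression hypothesis, and Ref. [14] leaves higher dimensions open.

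In this work, we prove that the QFK and the first-order OTOC are classically estimable in quasi-polynomial time in every dimension. The main step answers the question of Ref. [11]: polylogarithmic order suffices for inverse-polynomial error. The proof does not evaluate the fourth moments that make up the mean-squared error. It deduces the suppression of interference from the growth of a single Pauli operator, which is a second-moment property.

In one dimension the algorithm of Ref. [12] is faster than ours. We make no claim about second-order OTOCs, which are the subject of the hardness conjecture in Ref. [8].

## Results

### Motivating examples

The calculation in Ref. [4] averages $U(x,\theta)$ and $U(x',\theta)$ independently. In an actual kernel the two circuits share $\theta$, and deep terms can then survive.

Suppose that $U(x,\theta)=U$ and $U(x',\theta)=UM$ for a Pauli operator $M$ of bounded weight. A parameter with generator $B$ at the end of the circuit contributes the real part of

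$$\mathrm{Tr}\big[\rho_0\,(U^\dagger BUM)^2\big].\tag{2}$$

This is the first-order OTOC. For local random circuits in any fixed dimension, its variance is at least inverse polynomial at suitable system-scale depths [11]. Hence it cannot be replaced by its mean.

If instead the inputs differ by a product $M$ of single-qubit rotations and $\rho_0$ is maximally mixed, the contribution is the operator Loschmidt echo [15],

$$2^{-n}\mathrm{Tr}\big[U^\dagger BU\,M^\dagger\,U^\dagger BU\,M\big].\tag{3}$$

### Operator growth in the circuits considered

We write $\langle A,A'\rangle=2^{-n}\mathrm{Tr}[A^\dagger A']$ for operators on $n$ qubits, and $|P|$ for the weight of a Pauli string $P$. Our circuits act on $n\ge2$ qubits and have the form

$$U=G_Lu_L\cdots G_1u_1,\qquad u_t=\bigotimes_{q=1}^n u_{t,q}.\tag{4}$$

The $u_{t,q}$ are independent and Haar-random in $SU(2)$. Each $G_t$ is a tensor product of gates over a prescribed partition of the qubits into blocks of at most $m$ qubits, where $m$ is a constant. Block gates may depend on the data. They may also be random, independently of one another and of the $u_{t,q}$.

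For a block gate $g$, define a matrix indexed by the Pauli strings on its block:

$$T_g(P',P)=\mathbb E\,\big|\langle P',(v'gv)P(v'gv)^\dagger\rangle\big|^2 .$$

Here $v,v'$ are independent products of Haar-random single-qubit gates. For Haar-random $g$, this matrix is the orthogonal projection $H$ onto the functions that are constant on non-identity strings. We assume the following.

- **(A1)** Every block gate satisfies $\|T_g-H\|_{\rm op}\le s<1$.
- **(A2)** The blocks of any $\ell$ consecutive layers together connect all the qubits.

We then call the circuit *$\gamma$-mixing*, where $\gamma=(1-s^2)/(800\ell^2)$.

Blocks forming 2-designs and single-qubit blocks have $s=0$. The fixed gates CZ, CNOT and iSWAP have $s=1/3$. The ALA has $\ell=2$, and brickwork in $D$ dimensions has $\ell=2D$. No geometric locality is required.

Circuits of independent Haar-random two-qubit gates, such as the two-dimensional ensemble of Ref. [8], are included. One draws each $u_{t,q}$ at random and absorbs its inverse into a neighbouring gate on the same wire. This leaves $U$ unchanged, and the new gates are Haar-random and independent of the $u_{t,q}$.

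The two assumptions are used only through the following estimate, proved in Section II of the Supplementary Information (SI).

**Proposition 1.** *Let $V$ consist of $\tau$ consecutive layers of a $\gamma$-mixing circuit, with $\gamma\tau\le n$. For every Pauli string $\sigma\ne I$ and every integer $r\ge1$,*

$$\sum_{|P|\le r}\mathbb E\,|\langle P,V\sigma V^\dagger\rangle|^2\le 3(3n+1)^r e^{-\gamma\tau}.$$

### Quantum Fisher kernels as echo amplitudes

We say that circuits of the form (4) *share their parameters* if they have the same partitions and the same $u_{t,q}$. The gates that they place on a given block may be different and arbitrarily correlated. The tuples of gates on different blocks are independent of one another and of the $u_{t,q}$. We take the circuits $U(x,\theta)$ for different inputs to share their parameters in this sense.

For four such circuits, define the *echo amplitude* and its Pauli components by

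$$F_{\rho_0}=\mathrm{Tr}\big[\rho_0\,U_1^\dagger U_2U_3^\dagger U_4\big],\qquad F^R=\big\langle R,\,U_1^\dagger U_2U_3^\dagger U_4\big\rangle .\tag{5}$$

Each term of Eq. (1), and each of Eqs. (2) and (3), is a combination of a bounded number of echo amplitudes (SI Sec. IV.C).

We also treat the kernel before the simplifications made in Ref. [4]. Put

$$K_{ij}(x,x')=\mathrm{Re}\,\mathrm{Tr}[\rho_0\tilde B_{x,i}\tilde B_{x',j}]-\mathrm{Tr}[\rho_0\tilde B_{x,i}]\,\mathrm{Tr}[\rho_0\tilde B_{x',j}].$$

Let the Fisher information matrix $\mathcal F$ be the average of $K(x,x)$ over the data set. With a regularization $0<\mu\le1$, the full kernel is

$$k^{\mathcal F}_{QF}(x,x')=\sum_{i,j}\big[(\mathcal F+\mu I)^{-1}\big]_{ij}K_{ij}(x,x').\tag{6}$$

### Main results

Let $\mathbb E_{t,q}$ denote the average over $u_{t,q}$ with all other gates fixed. For a set of locations $S\subseteq[L]\times[n]$, the Efron–Stein component [16] of a function $F$ is

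$$F_S=\prod_{(t,q)\in S}(1-\mathbb E_{t,q})\prod_{(t,q)\notin S}\mathbb E_{t,q}\,F .$$

These components are orthogonal and sum to $F$. Among the rotations, $F_S$ depends only on those in $S$. Our first theorem shows that large sets contribute little (the proof is in SI Sec. III).

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $U_1,\dots,U_4$ be $\gamma$-mixing circuits that share their parameters. Let $k,w\ge1$ be integers, put $\tau=\lceil Ckw\log(nL)/\gamma\rceil$, and suppose that $\gamma\tau\le n$. Then, for every Pauli string $R$,*

$$\sum_{|S|>kw\tau}\mathbb E\,|F^R_S|^2\le 8L\,e^{-w/12}+4(2k+1)\,e^{-k/6}.\tag{7}$$

Some mixing assumption is necessary here. For a tensor-product circuit, $\langle Z_1,U^\dagger Z_1U\rangle$ has variance $1/3$, all of which belongs to one set of size $L$.

The first term of Eq. (7) controls sets with more than $w$ locations in one layer. The second controls sets that remain narrow but occupy many layers.

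The idea behind the second term is as follows. The amplitude is a sum over pairs of Pauli paths, and a narrow set forces the two paths to stay close. Multiplying one path by a local Pauli operator separates them within $\tau$ layers. On the other hand, dependence on a rotation is generated by exactly such multiplications. Combining these two facts yields a constant loss of squared norm for every $\tau$ occupied layers.

Each low-order component can be estimated by sampling. This gives the algorithm (SI Sec. IV).

**Theorem 2.** *Let $U_1,\dots,U_4$ be $\gamma$-mixing circuits that share their parameters, let $0<\varepsilon<1$, and put $\lambda=\log(nL/\varepsilon)$. A randomized classical algorithm, given the gates, $\gamma$ and $\varepsilon$, outputs $\hat F$ with*

$$\mathbb E\,|\hat F-F_{\rho_0}|^2\le\varepsilon^2,$$

*where the expectation is over the circuits and the algorithm.*

*(1) If $\rho_0$ is maximally mixed, it uses $\exp(O(\lambda^6/\gamma))$ arithmetic operations.*

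*(2) If $\rho_0$ is any fixed state whose Pauli expectation values are computable in polynomial time, it uses $\exp(O(\lambda^{10}/\gamma))$ arithmetic operations.*

**Corollary 1.** *Let the circuits be $\gamma$-mixing, with $L,p\le\mathrm{poly}(n)$ and $1/\gamma\le\mathrm{polylog}(n)$, and let $\rho_0$ be as in Theorem 2 (2). The following can be estimated classically in time $2^{\mathrm{polylog}(n)}$, with any inverse-polynomial error and failure probability.*

*(1) The Gram matrices of $k_{QF}$ and of $k_{QF}^{\mathcal F}$ with $\mu\ge1/\mathrm{poly}(n)$, on any data set of polynomial size chosen independently of the parameters.*

*(2) The first-order OTOC in Eq. (2) and the operator Loschmidt echo in Eq. (3).*

## Conclusion

With random parameters, the echo structure of the QFK lets deep terms survive, but it gives no exponential advantage in evaluating the kernel. The same holds for first-order OTOCs of random circuits in two and higher dimensions, including circuits with fixed entangling gates.

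The result is asymptotic. We have not optimized the powers of the logarithm, and the algorithm is not meant for present experimental sizes. Polynomial time beyond one dimension remains open. Trained parameters and longer echoes are also outside the theorem, so they remain possible sources of advantage for Fisher-type kernels.

---

# Supplementary Information

## I. Preliminaries

### A. Averages over single-qubit unitaries

Let $\mathcal H$ be the space of $2^n\times2^n$ matrices, with the inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. Pauli strings form an orthonormal basis, and unitary matrices are unit vectors. Linear maps on $\mathcal H$ are called superoperators. We write $|A)(A'|$ for the superoperator $Z\mapsto\langle A',Z\rangle A$.

For $v\in SU(2)^n$, let $\pi(v)A=v^\dagger Av$. On each qubit this is the sum of spin 0, spanned by $I$, and spin 1, spanned by $\sigma_1,\sigma_2,\sigma_3$. The Hermitian generators satisfy

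$$J_{q,a}A=\tfrac12[\sigma_{q,a},A],\qquad \sum_{a=1}^3J_{q,a}^2=2N_q,$$

where $N_q$ projects onto the strings that are not the identity at $q$.

The group acts on superoperators by $X\mapsto\pi(v)^\dagger X\pi(v)$, with generators $\mathcal J_{q,a}X=[J_{q,a},X]$. The spins are now $0,1,2$, so $\mathcal C_q=\sum_a\mathcal J_{q,a}^2$ has eigenvalues $0,2,6$.

Let $E_q$ be the average of this action over $v_q$, which is the projection onto spin 0. Put $D_q=1-E_q$. By Schur orthogonality, $E_q$ acts on the $q$-th tensor factor as

$$|I)(I|\mapsto|I)(I|,\qquad |\sigma_a)(\sigma_a|\mapsto\frac13\sum_{b=1}^3|\sigma_b)(\sigma_b|,\qquad |P)(P'|\mapsto0\quad(P\ne P').\tag{S1}$$

In particular, if the law of a random unit vector $A$ is invariant under all $\pi(v)$, then

$$\mathbb E\,|A)(A|=\sum_Pp(P)\,|P)(P|,\tag{S2}$$

where the probability $p(P)$ depends only on the support of $P$.

For $D\subseteq[n]$, define

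$$\Delta_D=\prod_{q\in D}D_q\prod_{q\notin D}E_q,\qquad Q=\sum_{|D|\le w}\Delta_D .$$

A one-dimensional truncation by the diameter of $D$ is used in Ref. [12].

Each $E_q$ contracts the operator norm, so $\|QX\|_{\rm op}\le(2n+1)^w\|X\|_{\rm op}$. By Eq. (S1), $Q$ annihilates $|P)(P'|$ whenever $P$ and $P'$ differ at more than $w$ qubits.

### B. The echo amplitude layer by layer

Fix $R$ and write $F=F^R$. Let $G_t^{(a)}$ be the $t$-th block layer of $U_a$. Define the unitary superoperators

$$\mathcal V_tA=(G^{(2)}_tu_t)^\dagger A\,(G_t^{(1)}u_t),\qquad \mathcal V'_tA=(G^{(3)}_tu_t)^\dagger A\,(G_t^{(4)}u_t),$$

and put

$$A_t=\mathcal V_t\cdots\mathcal V_LI,\qquad A'_t=\mathcal V'_t\cdots\mathcal V'_LI,\qquad \Phi_tX=\mathcal V_t^\dagger X\mathcal V_t' .$$

Let $X_1$ be right multiplication by $R$, and let $X_{t+1}=\Phi_tX_t$. Since $A_1=U_2^\dagger U_1$ and $A_1'=U_3^\dagger U_4$, we have

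$$F=\langle A_t,X_tA_t'\rangle\qquad(1\le t\le L+1).$$

The matrices $A_t,A_t'$ are unitary and depend only on layers $t,\dots,L$. The superoperator $X_t$ is unitary and depends only on earlier layers.

The map $\Phi_t$ involves $u_t$ only through $\pi(u_t)^\dagger X\pi(u_t)$. Averaging over $u_{t,q}$ therefore replaces $\Phi_t$ by $\Phi_tE_q$. With $S_t=\{q:(t,q)\in S\}$, this gives

$$F_S=\big\langle I,\,(\Phi_L\Delta_{S_L}\cdots\Phi_1\Delta_{S_1}X_1)\,I\big\rangle .\tag{S3}$$

The same rule for taking components holds when further nonrandom linear maps are placed between the $\Phi_t$.

Let $\mathcal X_t$ be the space of bounded random superoperators that depend only on layers $1,\dots,t-1$. We use three seminorms on it:

$$[X]_t^2=\mathbb E|\langle A_t,XA'_t\rangle|^2,\qquad \|X\|_t^2=\mathbb E\|XA_t'\|^2,\qquad \|X\|_{t*}=\|Q\Phi_{t+\tau-1}\cdots\Phi_tX\|_{t+\tau}.$$

The third is used only when $t+\tau\le L$.

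**Lemma 1.** *For $t\le L$, each seminorm comes from a positive semidefinite Hermitian form for which all $E_q$ and $\mathcal J_{q,a}$ are symmetric. In particular, the $\Delta_D$ are mutually orthogonal projections for each form. Moreover,*

$$[X]_t\le\|X\|_t=\|\Phi_tX\|_{t+1},\qquad \|X\|_t^2=\sum_{P,P'}p_t(P')\,\mathbb E|\langle P,XP'\rangle|^2\tag{S4}$$

*for a probability distribution $p_t$.*

*Proof.* In each seminorm, replacing $X$ by $\pi(v)^\dagger X\pi(v)$ has the same effect as replacing $u_t$ by $u_tv$. The forms are thus invariant under the group, so its averages and generators are symmetric. The first part of Eq. (S4) follows from $\|A_t\|=1$ and the unitarity of $\mathcal V_t$. The second follows from Eq. (S2) and the independence of $X$ and $A_t'$. ∎

## II. Proof of Proposition 1

We use the standard Markov chain on Pauli strings and its domain representation [9, 17]. Comparisons between Haar and non-Haar circuits of the kind made below appear in Ref. [18].

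Number the layers of $V$ from $1$ to $\tau$. Let $T_t$ and $H_t$ be the tensor products of the matrices $T_g$ and $H$ over the blocks of layer $t$. Single-qubit gates preserve weights, so Eq. (S1) shows that the sum in the proposition equals $\sum_{|P|\le r}(T_\tau\cdots T_1)(P,\sigma)$.

Each $T_g$ is doubly stochastic and fixes the identity string. Hence $T_gH=HT_g=H$. By (A1), $T_t$ is the direct sum of the identity on the range of $H_t$ and a map of norm at most $s$ on its orthogonal complement.

For $D\subseteq[n]$, let $f_D(P)=2^{-|D|}\mathbf 1[\operatorname{supp}P\subseteq D]$. These functions are linearly independent, and their span contains the range of every $H_t$. Let $\mathcal K$ be the orthogonal complement of $f_\emptyset$ and $f_{[n]}$. All $T_t$ and $H_t$ fix these two functions and preserve $\mathcal K$.

### A. Case (1): Haar-random blocks

Consider a block $\beta$ of $b$ qubits, $j$ of which lie in $D$. If $j=0$ or $j=b$, its projection $H$ fixes $f_D$. Otherwise, evaluation on identity and non-identity strings of the block gives

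$$Hf_D=\frac{(4^j-1)2^{b-j}}{4^b-1}f_{D\cup\beta}+\frac{(4^b-4^j)2^{-j}}{4^b-1}f_{D\setminus\beta}.$$

The coefficients are nonnegative and sum to $(2^j+2^{b-j})/(2^b+1)\le4/5$.

Let $\Theta$ be a product of $\ell$ consecutive $H_t$. By (A2), every proper nonempty $D$ is split by some block in these layers. Hence $\Theta^{\mathsf T}\Theta f_D$ is a nonnegative combination in which the proper nonempty sets have total coefficient at most $4/5$.

The spectral radius of $\Theta^{\mathsf T}\Theta$ modulo $f_\emptyset,f_{[n]}$ is therefore at most $4/5$. Thus $\Theta$ has norm at most $\sqrt{4/5}<0.9$ on $\mathcal K$.

### B. Case (2): General blocks

Take $\ell$ consecutive layers, numbered $1,\dots,\ell$, and a unit vector $h_0\in\mathcal K$. Put

$$h_i=T_ih_{i-1},\qquad a_i=\|(1-H_i)h_{i-1}\|,\qquad \delta=1-\|h_\ell\|^2 .$$

The direct sum decomposition gives $(1-s^2)\sum_ia_i^2\le\delta$ and $\|h_i-H_ih_{i-1}\|\le a_i$. By telescoping,

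$$1-\sqrt\delta\le\|h_\ell\|\le\|\Theta h_0\|+\sum_ia_i\le0.9+\sqrt{\ell\delta/(1-s^2)} .$$

Hence $\delta\ge(1-s^2)/(400\ell)=2\gamma\ell$. It follows that $T_\tau\cdots T_1$ has norm at most $e^{-\gamma\ell\lfloor\tau/\ell\rfloor}\le2e^{-\gamma\tau}$ on $\mathcal K$. Therefore

$$(T_\tau\cdots T_1)(P,\sigma)\le\frac1{4^n-1}+2e^{-\gamma\tau}\le3e^{-\gamma\tau},$$

where we used $\gamma\tau\le n$. There are at most $(3n+1)^r$ strings of weight at most $r$, which proves the proposition. ∎

## III. Proof of Theorem 1

Call $S$ *wide* if $|S_t|>w$ for some $t$.

For any $S$, let $t_1$ be its first nonempty layer, and let $t_{j+1}$ be its first nonempty layer at or after $t_j+\tau$. Call $S$ *long* if $t_1,\dots,t_k$ exist, $t_k+\tau\le L$, and $|S_{t_j+\tau}|\le w$ for all $j\le k$.

The windows $[t_j,t_j+\tau)$ cover all nonempty layers. If $S$ is not wide, each window contains at most $w\tau$ of its locations. If in addition $|S|>kw\tau$, then $t_{k+1}$ exists, so $S$ is long. It thus suffices to bound the wide sets and the long sets.

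### A. Case (1): Wide sets

**Lemma 2.** *For every $t\le L$, we have $\sum_Se^{|S_t|/12}\,\mathbb E|F_S|^2\le8$.*

*Proof.* Choose a unit vector $\mathbf a_q\in\mathbb R^3$ for each qubit, and let $J_q$ be the generator along this axis. Let $|y\rangle$, with $y\in\{\pm1\}^n$, be the joint eigenbasis of the operators $\mathbf a_q\cdot\sigma_q$. The matrix $|y\rangle\langle y'|$ is an eigenvector of $J_q$ with eigenvalue $(y_q-y_q')/2$.

Decompose $X_t=\sum_{\omega\in\mathbb Z^n}X^\omega$, where $[J_q,X^\omega]=\omega_qX^\omega$. Since $e^{\mathrm i\phi\cdot J}X_te^{-\mathrm i\phi\cdot J}$ is unitary for every $\phi$, Parseval's identity gives

$$\sum_\omega\|X^\omega A_t'\|^2=\sum_\omega\|(X^{\omega})^\dagger A_t\|^2=1.$$

Let $|\omega|$ be the Euclidean norm. Let $\Pi^+_\omega$ and $\Pi_\omega^-$ be the spectral projections for $\omega\cdot J\ge|\omega|^2/2$ and $\omega\cdot J<-|\omega|^2/2$, respectively. The map $X^\omega$ raises $\omega\cdot J$ by $|\omega|^2$, so

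$$X^\omega=\Pi^+_\omega X^\omega+X^\omega\Pi_\omega^- .$$

For a unitary matrix $A$, the distribution $2^{-n}|\langle y|A|y'\rangle|^2$ has uniform marginals. The event $|\omega\cdot(y-y')|\ge|\omega|^2$ with a prescribed sign requires a one-sided deviation of at least $|\omega|^2/2$ in $\omega\cdot y$ or in $\omega\cdot y'$. Hoeffding's inequality therefore gives $\|\Pi_\omega^\pm A\|^2\le2e^{-|\omega|^2/8}$. Consequently,

$$|\langle A_t,X^\omega A_t'\rangle|^2\le4e^{-|\omega|^2/8}\big(\|X^\omega A_t'\|^2+\|(X^\omega)^\dagger A_t\|^2\big).$$

Summing over $\omega$ and taking expectations, we get $\sum_\omega e^{|\omega|^2/8}[X^\omega]_t^2\le8$.

By Lemma 1, the left side is the quadratic form of $\prod_q\exp\big((\mathbf a_q\cdot\mathcal J_q)^2/8\big)$ at $X_t$. Now average over independent uniform axes. By Schur's lemma, the $q$-th factor becomes the scalar

$$\frac1{2j+1}\sum_{\nu=-j}^je^{\nu^2/8}\ge e^{j(j+1)/24}$$

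on spin $j$. This equals $1$ for $j=0$ and is at least $e^{1/12}$ otherwise. Hence $\sum_De^{|D|/12}[\Delta_DX_t]_t^2\le8$. Finally, Eq. (S3) gives $[\Delta_DX_t]_t^2=\sum_{S:S_t=D}\mathbb E|F_S|^2$. ∎

Summing over the layers, we obtain

$$\sum_{S\text{ wide}}\mathbb E|F_S|^2\le8Le^{-w/12}.\tag{S5}$$

### B. Case (2): Long sets

Define

$$\kappa_qX=\tfrac12\,(X+N_qX-XN_q).$$

This map multiplies $|P)(P'|$ by $1$ if only $P$ is non-identity at $q$, by $0$ if only $P'$ is, and by $1/2$ otherwise. It commutes with every $E_{q'}$. Put

$$\eta=2(3n+1)^{2w}e^{-\gamma\tau/2}.$$

The next lemma is the central estimate.

**Lemma 3.** *Let $t+\tau\le L$. Let $Y\in\mathcal X_t$ satisfy $D_qY=Y$ and $\|Y\|_{\rm op}\le\Lambda$. Then*

$$\|Y\|_{t*}^2+2\|\kappa_qY\|_{t*}^2\le\|Y\|_t^2+3\Lambda^2\eta .$$

*Proof.* We drop the index $q$. It suffices to prove

$$2\|\kappa Y\|_{t*}^2\le\sum_{a=1}^3\|J_aY\|_{t*}^2\tag{S6}$$

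and

$$\|Y\|_{t*}^2+\sum_{a=1}^3\|J_aY\|^2_{t*}\le\|Y\|_t^2+3\Lambda^2\eta .\tag{S7}$$

Here $J_aY$ is a composition of superoperators, as opposed to the commutator $\mathcal J_aY$.

*Proof of Eq. (S6).* From $\sum_aJ_a^2=2N$ we have

$$\mathcal CY=2NY+2YN-2\sum_aJ_aYJ_a .$$

Since $J_a(1-N)=(1-N)J_a=0$, the map $\mathcal C$ acts as $2$ on $[N,Y]=NY(1-N)-(1-N)YN$. Hence

$$\sum_a\mathcal J_a(J_aY)=\tfrac12\mathcal CY+[N,Y]=\mathcal C\kappa Y .$$

Put $W=\kappa Y$, and let $(\cdot,\cdot)_*$ be the form of $\|\cdot\|_{t*}$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$(W,\mathcal CW)_*=\sum_a(\mathcal J_aW,J_aY)_*\le(W,\mathcal CW)_*^{1/2}\Big(\sum_a\|J_aY\|_{t*}^2\Big)^{1/2}.$$

The operator $W$ has no spin-0 component at $q$, so $(W,\mathcal CW)_*\ge2\|W\|_{t*}^2$. This proves Eq. (S6).

*Proof of Eq. (S7).* Let $\mathcal V=\mathcal V_t\cdots\mathcal V_{t+\tau-1}$, and define $\mathcal V'$ in the same way. Then $\mathcal VA=V_2^\dagger AV_1$, where $V_1$ and $V_2$ are the corresponding $\tau$ layers of $U_1$ and $U_2$. Put $Z=\mathcal V^\dagger Y\mathcal V'$.

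Let $\mathsf L_a$ be left multiplication by $\sigma_{q,a}$, with $\mathsf L_0=1$. The evolution of $\mathsf L_aY$ through the $\tau$ layers is $\tilde{\mathsf L}_aZ$, where $\tilde{\mathsf L}_a=\mathcal V^\dagger\mathsf L_a\mathcal V$ is left multiplication by $V_2\sigma_{q,a}V_2^\dagger$.

Let $\Pi_{P'}$ project $\mathcal H$ onto the strings that differ from $P'$ at no more than $w$ qubits. Recall that $Q$ is a contraction for $\|\cdot\|_{t+\tau}$ and annihilates all matrix units between more distant strings. Equation (S4) thus gives

$$\|\mathsf L_aY\|_{t*}^2\le\sum_{P'}p_{t+\tau}(P')\,\mathbb E\,\|\Pi_{P'}\tilde{\mathsf L}_aZP'\|^2 .\tag{S8}$$

Multiplication by a string of weight greater than $2w$ maps the range of $\Pi_{P'}$ into its orthogonal complement. Therefore, for $c=1,2,3$,

$$\|\Pi_{P'}\tilde{\mathsf L}_c\Pi_{P'}\|_{\rm op}\le\eta_c:=\sum_{|P|\le2w}|\langle P,V_2\sigma_{q,c}V_2^\dagger\rangle| .$$

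Proposition 1 and the Cauchy–Schwarz inequality give $\mathbb E\eta_c\le\eta$.

Consider the map $\mathsf M:A\mapsto(\Pi_{P'}\tilde{\mathsf L}_aA)_{a=0}^3$. The diagonal blocks of $\mathsf M\mathsf M^\dagger$ equal $\Pi_{P'}$. By the Pauli multiplication rule, the other blocks in each row are, up to phases, the three operators $\Pi_{P'}\tilde{\mathsf L}_c\Pi_{P'}$. Hence $\|\mathsf M\|_{\rm op}^2\le1+\eta_1+\eta_2+\eta_3$.

Apply this bound to $ZP'$, which has norm at most $\Lambda$. Since $\|Z\|_{t+\tau}=\|Y\|_t$, summing Eq. (S8) over $a$ yields

$$\|Y\|_{t*}^2+\sum_{a=1}^3\|\mathsf L_aY\|_{t*}^2\le\|Y\|_t^2+3\Lambda^2\eta .$$

The same argument with $V_1$ in place of $V_2$ proves this inequality for the right multiplications $\mathsf R_a$. Because $J_a=(\mathsf L_a-\mathsf R_a)/2$,

$$\|J_aY\|_{t*}^2\le\tfrac12\|\mathsf L_aY\|_{t*}^2+\tfrac12\|\mathsf R_aY\|_{t*}^2 .$$

Averaging the two inequalities gives Eq. (S7). ∎

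Lemma 3 gives no loss where $\kappa_q=0$, while its mirror image under $X\mapsto X^\dagger$ gives no loss where $\kappa_q=1$. We combine the two by a generating function, using the following form of the estimate.

**Lemma 4.** *Under the assumptions of Lemma 3, every complex $z$ with $\mathrm{Re}\,z=1/3$ satisfies*

$$\|e^{z\kappa_q}Y\|_{t*}^2\le e^{1/6}\big(\|Y\|_t^2+48\Lambda^2\eta\big).$$

*Proof.* Write $e^{z\kappa_q}Y=(1+\kappa_q/3)Y'$, where $Y'=f(\kappa_q)Y$ and $f(x)=e^{zx}/(1+x/3)$. On $[0,1]$ we have $|f|\le e^{1/18}$, so Eq. (S4) gives $\|Y'\|_t\le e^{1/18}\|Y\|_t$. Splitting $Y$ into four blocks according to $N_q$ gives $\|Y'\|_{\rm op}\le4e^{1/18}\Lambda$. Also $D_qY'=Y'$.

By the Cauchy–Schwarz inequality,

$$\|(1+\kappa_q/3)Y'\|_{t*}^2\le\big(1+\tfrac1{18}\big)\big(\|Y'\|_{t*}^2+2\|\kappa_qY'\|_{t*}^2\big).$$

Now apply Lemma 3 to $Y'$. ∎

**Iteration over the windows.** A *record* of length $j$ is a sequence $\xi=((t_1,q_1),\dots,(t_j,q_j))$ with $t_{i+1}\ge t_i+\tau$ and $t_j+\tau\le L$. Its end is $t_\xi=t_j+\tau$, and the empty record has end $1$. Every long set determines one record of length $k$, with $q_i=\min S_{t_i}$.

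Define $X_\xi\in\mathcal X_{t_\xi}$ recursively, starting from $X_\emptyset=X_1$. If $\xi'$ extends $\xi$ by $(t,q)$, put

$$Y_{\xi'}=D_qE_{q-1}\cdots E_1\,(\Phi_{t-1}\Delta_\emptyset)\cdots(\Phi_{t_\xi}\Delta_\emptyset)\,X_\xi,$$

$$X_{\xi'}=Q\,\Phi_{t+\tau-1}\cdots\Phi_t\,e^{z\kappa_q}Y_{\xi'} .$$

Empty products are omitted. Define

$$\Gamma(z)=\sum_{|\xi|=k}\langle A_{t_\xi},X_\xi A'_{t_\xi}\rangle .$$

By Eq. (S3), $\Gamma(0)=\sum_{S\text{ long}}F_S$.

Since $\kappa_q$ commutes with all $E_{q'}$, the term of $\Gamma(z)$ labelled by $\xi$ has Efron–Stein components only on long sets with record $\xi$. The terms are therefore orthogonal for every $z$. By Eq. (S4),

$$\mathbb E|\Gamma(z)|^2\le\Sigma_k,\qquad \Sigma_j:=\sum_{|\xi|=j}\|X_\xi\|_{t_\xi}^2 .$$

Take $\mathrm{Re}\,z=1/3$. One step of the recursion multiplies the operator norm by at most $2\cdot4e^{1/3}(2n+1)^w$. All $Y_{\xi'}$ with $|\xi'|\le k$ thus have operator norm at most

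$$\Lambda=\big(12(2n+1)^w\big)^k .$$

The maps $\Delta_\emptyset$ and $D_qE_{q-1}\cdots E_1$, for $q\in[n]$, are mutually orthogonal projections that sum to the identity. Applying Lemma 1 one layer at a time gives

$$\sum_{\xi'=(\xi,(t,q))}\|Y_{\xi'}\|_t^2\le\|X_\xi\|_{t_\xi}^2 .$$

There are at most $(nL)^k$ records of each length up to $k$. Hence Lemma 4 gives, for $j<k$,

$$\Sigma_{j+1}\le e^{1/6}\big(\Sigma_j+48(nL)^k\Lambda^2\eta\big).$$

The logarithm of $96k(nL)^k\Lambda^2(3n+1)^{2w}$ is $O(kw\log(nL))$. For a sufficiently large universal $C$, our choice of $\tau$ therefore ensures $48k(nL)^k\Lambda^2\eta\le1$. Since $\Sigma_0=1$,

$$\mathbb E|\Gamma(z)|^2\le2e^{k/6}\qquad(\mathrm{Re}\,z=1/3).\tag{S9}$$

**Combining the two sides.** The eigenvalues of $\kappa_q$ are $0,\frac12,1$, so

$$\Gamma(z)=\sum_{j=0}^{2k}c_je^{zj/2}$$

with random coefficients $c_j$. Averaging Eq. (S9) over $\mathrm{Im}\,z\in[0,4\pi]$ gives $\sum_je^{j/3}\,\mathbb E|c_j|^2\le2e^{k/6}$. In particular,

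$$\sum_{j\ge k}\mathbb E|c_j|^2\le2e^{-k/6}.$$

The only property of $X_1$ used above is that it is a nonrandom unitary superoperator. We may thus repeat the argument for $\overline F=\langle A_1',X_1^\dagger A_1\rangle$, exchanging primed and unprimed objects. Proposition 1 is then applied to $U_3$ and $U_4$.

Taking adjoints commutes with $E_q$, $D_q$ and $Q$, while $(\kappa_qX)^\dagger=(1-\kappa_q)X^\dagger$. The $j$-th coefficient of the new generating function is therefore $\overline{c_{2k-j}}$, and

$$\sum_{j\le k}\mathbb E|c_j|^2\le2e^{-k/6}.$$

We conclude that

$$\sum_{S\text{ long}}\mathbb E|F_S|^2=\mathbb E\Big|\sum_{j=0}^{2k}c_j\Big|^2\le4(2k+1)e^{-k/6}.$$

Together with Eq. (S5), this proves Theorem 1. ∎

## IV. Proofs of Theorem 2 and Corollary 1

We first estimate a single component. The method is the Markov chain for the ensemble mean [9, 10] with a few locations treated explicitly. Conditional means were also used for simulation in Ref. [11].

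**Lemma 5.** *Given the gates, $R$ and $S$, one can sample an unbiased estimator of $F_S^R$ of modulus at most $512^{|S|}$, using $256^{|S|}\,\mathrm{poly}(nL)$ operations.*

*Proof.* The number $F^R$ is the trace of $X_1|A_1')(A_1|$ on $\mathcal H$. We obtain $|A_1')(A_1|$ from $|I)(I|$ by applying $Z\mapsto\mathcal V_t'Z\mathcal V_t^\dagger$ for $t=L,\dots,1$. Each such step consists of block maps followed by single-qubit maps.

To obtain $F_S^R$, replace the single-qubit map at each location outside $S$ by its average (S1). At each location in $S$, subtract that average from the map. In the basis $|P')(P|$, the resulting difference is a $16\times16$ matrix with entries of modulus at most $2$.

Enumerate one entry at every location of $S$. There are $256^{|S|}$ choices, each with a coefficient of modulus at most $2^{|S|}$. It remains to estimate, for each choice, the sum over all other labels.

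Outside $S$ only diagonal labels contribute, and Eq. (S1) acts on them as a stochastic matrix. A block sends an input label $|P')(P|$ to $|\tilde P')(\tilde P|$ with weight $a'(\tilde P')\overline{a(\tilde P)}$, where $a$ and $a'$ are unit vectors determined by the input. The allowed outputs agree outside $S$ and are prescribed on $S$. Each $\tilde P$ and each $\tilde P'$ thus occurs in at most one allowed pair, so the moduli of the weights sum to at most $1$.

Sample each transition with probability equal to the modulus of its weight, and return zero with the remaining probability. At the end, return the product of the phases and the matrix element $\langle P,X_1P'\rangle$ of the final label. This estimator is unbiased and has modulus at most $1$. Summing over the enumerated choices with their coefficients proves the lemma. ∎

### A. Case (1): The maximally mixed state

We estimate any $F^R$ to root-mean-square error $\varepsilon'$. Choose $k=w=O(\log(nL/\varepsilon'))$ so that the right side of Eq. (7) is at most $\varepsilon'^2/4$. Take $\tau$ as in Theorem 1 and put $d=kw\tau$.

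If $n<\gamma\tau$, compute $F^R$ by matrix multiplication in $2^{O(n)}L$ operations.

Otherwise, add the estimators of Lemma 5 over all $S$ with $|S|\le d$. The sum is unbiased for $\sum_{|S|\le d}F_S^R$ and has modulus at most $(512(nL+1))^d$. An average of $\lceil4(512(nL+1))^{2d}/\varepsilon'^2\rceil$ independent samples has root-mean-square sampling error at most $\varepsilon'/2$. By Theorem 1, the truncation error is also at most $\varepsilon'/2$.

In both cases the number of operations is

$$\exp\Big(O\big(\gamma^{-1}\log^4(nL/\varepsilon')\,\log^2(nL)\big)\Big).\tag{S10}$$

Taking $R=I$ and $\varepsilon'=\varepsilon$ proves Theorem 2 (1).

### B. Case (2): General initial states

We apply the low-weight truncation of Ref. [6] to the first layer only. We have

$$F_{\rho_0}=\sum_R\mathrm{Tr}[\rho_0R]\,F^R .$$

Because all four circuits begin with $u_1$, the law of $U_1^\dagger U_2U_3^\dagger U_4$ is invariant under every $\pi(v)$. By Eq. (S2), the $F^R$ are orthogonal. Moreover, $\mathbb E|F^R|^2=3^{-|D|}p_D$ for $D=\operatorname{supp}R$, where $\sum_Dp_D=1$.

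The reduced state of $\rho_0$ on $D$ has purity at most $1$, so $\sum_{\operatorname{supp}R=D}\mathrm{Tr}[\rho_0R]^2\le2^{|D|}$. Discarding all strings with $|R|>r$ therefore causes mean-squared error at most $(2/3)^r$.

Choose $r=O(\log(2/\varepsilon))$ so that this is at most $\varepsilon^2/4$. Estimate every remaining $F^R$ with $\varepsilon'=\varepsilon/(2(3n+1)^r)$. The total root-mean-square error is at most $\varepsilon$. Since $\log(nL/\varepsilon')=O(\lambda^2)$, Eq. (S10) proves Theorem 2 (2). ∎

### C. Kernels and correlators

Suppose that $\theta_i$ is a rotation angle in layer $t$. Then $2\mathrm i\,\partial_{\theta_i}U$ is the circuit $U$ with a Hermitian unitary $h$ inserted after one block of $G_t$. Expand $h=\sum_Ph_PP$. There are at most $4^m$ coefficients, each computable from the gates and of modulus at most $1$. Hence

$$\tilde B_{x,i}=\sum_Ph_P\,U(x,\theta)^\dagger U^P(x,\theta),$$

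where $U^P$ has the block gate $g$ replaced by $Pg$. Multiplication by single-qubit gates does not change $T_g$, so $U^P$ is again $\gamma$-mixing.

It follows that $\mathrm{Tr}[\rho_0\tilde B_{x,i}\tilde B_{x',j}]$ is a combination of at most $16^m$ echo amplitudes, with known coefficients of modulus at most $1$. The same holds for $\mathrm{Tr}[\rho_0\tilde B_{x,i}]$, by taking $U_3=U_4$.

Only polynomially many of these numbers are needed. Theorem 2, Markov's inequality and a union bound give all of them to any inverse-polynomial error $\varepsilon'$, with inverse-polynomial failure probability. This settles $k_{QF}$. For Eq. (6), note that $\mathcal F$ is positive semidefinite. When $p\varepsilon'/\mu$ is sufficiently small, the resolvent identity bounds the error in $k_{QF}^{\mathcal F}$ by $O(p^3\varepsilon'/\mu^2)$. This proves Corollary 1 (1).

The operator inside Eqs. (2) and (3) is $U^\dagger(BU)(UM)^\dagger(BUM)$. Absorb the Pauli operator $B$ into $G_L$.

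For Eq. (2), write $u_1M=(u_1Mu_1^\dagger)u_1$, expand the bracket in $3^{|M|}$ Pauli strings, and absorb each string into $G_1$. This gives $9^{|M|}$ echo amplitudes with known coefficients of modulus at most $1$.

For Eq. (3), prepend to all four circuits a layer of single-qubit blocks, equal to $I$ in the first two and to $M$ in the last two. The random rotations of this new layer cancel in the trace, and $\ell$ increases by at most one.

Theorem 2 applies in both cases, which proves Corollary 1 (2). ∎
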